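# Universality of LP-Indexes for Finite Horizon Rested Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gast, Gaujal and Yan control finite horizon restless bandits with indexes obtained from a linear program. Their policies are asymptotically optimal, exponentially fast when the problem is *regular*, and in experiments the indexes cost about as much as finite horizon Gittins indexes. We prove limits on improving these results that hold already for *rested* bandits.

First, we construct one rested arm, with a fixed positive transition matrix, whose LP-indexes simulate a universal computer on an input written in the rewards. For this arm, it is undecidable whether the exponential rate holds at every horizon, and regularity is EXPTIME-complete when the horizon T is written in binary.

Second, we show that every polytope is affinely isomorphic to the set of optimal multipliers of a Bayesian bandit in which each arm has at most three possible values and reveals its value at the first pull. Computing LP-indexes with a number of arithmetic operations polynomial in T and in the number of states is therefore equivalent to Smale's ninth problem. In such bandits, the first decision can also change exponentially many times as the budget grows.

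These results concern exact indexes and the limit of many arms, not approximation to a fixed accuracy.

## 1 Introduction

In a finite horizon bandit problem, αN out of N Markovian arms with d states must be activated at each of T epochs. Gast, Gaujal and Yan [6] impose this budget only in expectation and define an *LP-index* from the multipliers of the resulting linear program. They prove that their policies come within O(1/√N) of the value of this program, and exponentially close to it when the problem is regular.

The LP-index has to be recomputed for each horizon and each budget, and regularity has to be checked again each time. One may hope to do better for *rested* bandits, whose passive arms do not move. The finite horizon Gittins index of a rested arm does not depend on α and is computed in O(T²d³) arithmetic operations [13]. The experiments of [6] suggest the same order of cost for the LP-index. They also find no regular problem among their random rested models, which might indicate a simple criterion for regularity.

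We show that the LP-index of a rested bandit can encode arbitrary computations and arbitrary linear programs. Our contributions are as follows.

1. Theorem 1 turns any machine into a rested arm, with the input encoded in the rewards. The bandit is regular, and the gap to the LP bound is exponentially small, except at the horizons 2n+1 for which the machine has halted within n steps. At those horizons every policy has a gap Ω(1/√N). Hence no computable criterion characterizes the rested bandits that have the exponential rate at all horizons. We also obtain an unconditional lower bound, almost linear in T, on the Turing machine time needed to find the sign of one index (Corollary 2).
2. Theorem 3 embeds any system Ax = b, x ∈ [0,1]ⁿ in a Bayesian bandit of linear size, with noiseless observations and at most three values per arm. Consequently, the empirical O(T²d³) cannot be turned into any polynomial bound on the number of arithmetic operations without giving such a bound for all linear programs. This applies to every continuous asymptotically optimal policy (Corollary 4).
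3. Theorem 5 gives bandits of the same kind, with d, T = O(n), in which the sign of one index at time 0 changes 2ⁿ times as α increases. Every asymptotically optimal policy has to follow these changes.

The effects in Theorems 1 and 5 can be exponentially small in T. Throughout, the instance is fixed before N goes to infinity, as in [6].

### 1.1 Related work

Index policies with time-dependent multipliers were introduced by Hu and Frazier [9] and studied by Brown and Smith [3]. Faster rates under non-degeneracy are proved in [20, 7]. Examples with a slow rate appear in [7, 18]. These works consider one horizon at a time. We know of no earlier hardness result for the LP-index of a rested bandit, or for the conditions that give fast rates.

The PSPACE-hardness theorem of [14] concerns the exact control of restless arms, which the relaxation is designed to avoid. The infinite horizon Gittins and Whittle indexes, when defined, need at most O(d³) operations [5].

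The closest result to Corollary 2 is due to Balaji et al. [2]: finding an optimal first action of a Markov decision process is EXPTIME-complete when the horizon is in binary. Their process is a general one and is part of the input. Our transition matrix is fixed and our arm is rested, so that at a constant price it is only an optimal stopping problem. The hardness comes from the budget constraint.

The simulation of machines by piecewise linear maps and the base 4 encoding of stacks are taken from [11, 16]. What we add is their realization by the indexes of a regular rested bandit.

Theorem 3 follows a line of universality results for two-commodity flows [10], transportation polytopes [4] and relaxations of graphical models [15]. The passage from bounded to general systems in Corollary 4 is related to Adler's reduction [1]. Parametric linear programs with exponentially many pieces go back to Murty [12]. The one used in Theorem 5 comes from Yarotsky's approximation of the square function [19].

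## 2 Model description

We use the model of [6] with rested arms. An active arm in state s earns $R_s$ and moves to state j with probability $P_{sj}$, independently of the other arms. A passive arm earns nothing and keeps its state. A fraction $m_s$ of the arms starts in state s, and exactly αN arms are activated at each epoch t = 0, …, T−1, where 0 < α < 1.

We write $V^{(N)}_{\rm opt}$ for the optimal expected total reward per arm. In statements about N arms, the data α and **m** are rational, and N ranges over the integers for which αN and N**m** are integral.

Let $y_{s,a}(t)$ stand for the expected fraction of arms in state s that receive action a at time t. The relaxation is

$$
\begin{aligned}
V_{\rm rel}=\max_{\mathbf y\ge0}\quad&\sum_{t,s}R_s\,y_{s,1}(t)\\
\text{s.t.}\quad&\sum_s y_{s,1}(t)=\alpha,\qquad y_{s,0}(0)+y_{s,1}(0)=m_s,\\
&y_{s,0}(t+1)+y_{s,1}(t+1)=y_{s,0}(t)+\sum_j y_{j,1}(t)P_{js}.
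\end{aligned}\tag{1}
$$

By [6, Theorem 2], $0\le V_{\rm rel}-V^{(N)}_{\rm opt}=O(1/\sqrt N)$. A sequence of policies is therefore *asymptotically optimal* exactly when its value tends to $V_{\rm rel}$.

## 3 LP-based indexes of rested bandits

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Given multipliers $\gamma\in\mathbb R^T$, set $v_s(T)=0$ and

$$
I_s(t)=R_s+\gamma_t+\sum_jP_{sj}v_j(t+1)-v_s(t+1),\qquad v_s(t)=v_s(t+1)+I_s(t)^+.\tag{2}
$$

The dual function $F=\sum_s m_sv_s(0)-\alpha\sum_t\gamma_t$ is convex and piecewise linear in γ. By linear programming duality its minimum is $V_{\rm rel}$. When γ is a minimizer, the numbers $I_s(t)$ are the *LP-indexes*.

The problem is *regular* if there are optimal **y** and γ such that, at each epoch t, exactly one state s has a null index, and this state has $y_{s,0}(t)>0$ and $y_{s,1}(t)>0$. The *LP-regular policy* activates arms in decreasing order of index. By [6, Theorem 1], its value on a regular problem is at least $V_{\rm rel}-C_1e^{-C_2N}$, with $C_1,C_2>0$ independent of N.

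Subtracting two consecutive instances of (2) gives

$$
I_s(t-1)=\sum_jP_{sj}I_j(t)^+-I_s(t)^-+\gamma_{t-1}-\gamma_t.\tag{3}
$$

If γ is constant, a nonnegative index stays nonnegative at all earlier epochs. Suppose instead that one state, numbered 0, has a null index at all times. Equation (3) for s = 0 then determines $\gamma_{t-1}-\gamma_t$, and we obtain

$$
I_s(t-1)=\sum_j(P_{sj}-P_{0j})\,I_j(t)^+-I_s(t)^-.\tag{4}
$$

The coefficients can now have both signs. Apart from its last term, (4) is the update of a recurrent network of rectified linear units.

## 4 Universality of the LP-regular policy

A *stack machine* has control states 1, …, H, with H ≥ 2, and finitely many stacks of bits, each padded with infinitely many zeros. It starts in control state 1 with its input on the first stack. At each step it reads the control state and the top bits. It then chooses a new control state and, for each stack, pops it, pushes a bit or leaves it unchanged. In the halting state H nothing changes.

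Using two stacks per tape, such machines simulate multitape Turing machines with a constant factor slowdown.

**Theorem 1.** *Let α = 1/2. For every stack machine there are a rational transition matrix* **P** *with positive entries, a rational initial distribution* **m**, *a state h with $m_h>0$, and a map from inputs w to rational rewards $\mathbf R(w)\in[-1,1]^d$ with the following properties. The rewards have O(|w|+1) bits and are computable in logarithmic space. For every w and every T ≥ 1:*

1. *If T = 2n+1 and the machine halts on w within n steps, then the problem is not regular, $I_h(0)\le0$ for all optimal multipliers, and*
$$V_{\rm rel}-V^{(N)}_{\rm opt}=\Theta(1/\sqrt N).$$
*Every asymptotically optimal policy activates, in expectation, o(N) arms in state h at time 0.*
2. *Otherwise the problem is regular, $I_h(0)>0$, and*
$$V_{\rm rel}-V^{(N)}_{\rm opt}\le C_1e^{-C_2N}.$$
*Every asymptotically optimal policy activates, in expectation, all but o(N) arms in state h at time 0.*

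*The constants may depend on w and T.*

*Sketch of proof.* The complete argument is in Appendix A.3. Most transitions lead to a reservoir state 0. This state absorbs the unused budget, so its index is null and (4) applies. Two layers of states carry out one step of the machine every two epochs, backwards from the horizon.

The last term of (4) makes negative indexes persist, which would corrupt the computation. Two clock states remove them by sending each layer a positive pulse while the other layer works. Finally, we choose $m_h$ so that, in the halting case, the states with positive index exactly fill the budget at time 1. □

**Corollary 2.** *There are fixed* **P**, **m** *and h, with α = 1/2, such that the following holds for each of the three properties "the problem is regular", "$V_{\rm rel}-V^{(N)}_{\rm opt}$ is exponentially small in N" and "$I_h(0)>0$ for all optimal multipliers".*

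1. *Given rational* **R**, *it is undecidable whether the property holds for every T.*
2. *Given rational* **R** *and T, deciding the property is P-hard for T in unary and EXPTIME-hard for T in binary. Regularity is complete for these classes.*
3. *For no constants c, C > 0 can a multitape Turing machine decide the property in time $O(T^{1-c}b^C)$, where b is the bit size of* **R**.

The proof is in Appendix A.4. In particular, the first horizon at which regularity fails, when there is one, is not bounded by any computable function of b.

## 5 Universality of the LP policies for Bayesian bandits

The arm of Theorem 1 has a constant number of states, and the difficulty comes from the horizon. We now let d grow with T and restrict the arms to a very simple learning problem.

### 5.1 Embedding a linear program

**Definition 1 (Noiseless bandits).** A *noiseless bandit* has finitely many types j, each with a mass $m_j$ and a finitely supported random variable $X_j$. Each arm of type j draws an independent copy of $X_j$ once, and pays this value at every activation. The value is hidden until the first activation. The bandit is *three-valued* if every $X_j$ takes at most three values.

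This is a rested bandit. It has one state per type, with reward $\mathbb EX_j$, and one absorbing state per value. We do not normalize the values, since dividing them by a positive constant only rescales the multipliers and the indexes.

**Theorem 3.** *Let α ∈ (0,1) and $Q=\{x\in[0,1]^n: Ax=b\}$. Let L be the total number of rows, columns and nonzero entries of A. With O(L) arithmetic operations and comparisons, one can construct a number $V_0$ and a three-valued noiseless bandit with activation fraction α and d, T = O(L) such that:*

1. *$V_{\rm rel}\ge V_0$, with equality if and only if Q is nonempty;*
2. *if Q is nonempty, an explicit affine map sends the set of optimal multipliers bijectively onto Q.*

*Sketch of proof.* The complete argument is in Appendix A.5. We work near prices $-\gamma_t$ that fall by one unit per epoch. The high value of a type fixes the epoch at which it is best explored. Its middle value fixes a later epoch at which it may be resumed. Its low value makes exploration barely worthwhile.

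Each type thus adds to the dual function a kink that links two distant epochs. Three types explored at the same epoch encode one linear equation in three variables. Further types cancel the linear part of the dual function. □

Call an algorithm *strongly polynomial* if the number of arithmetic operations and comparisons it performs on real numbers is polynomial in the dimensions of the problem, here d and T. Smale's ninth problem [17] asks whether linear feasibility has such an algorithm. To our knowledge it is open.

Following [7], a family of decision rules, mapping state distributions to state-action distributions, is *LP-compatible* if its deterministic trajectory from **m** is an optimal solution of (1). Before rounding, the LP-filling and LP-update policies of [6] are LP-compatible. A continuous policy is asymptotically optimal if and only if it is LP-compatible [7, Theorem 2].

**Corollary 4.** *Fix α ∈ (0,1). If one of the following tasks has a strongly polynomial algorithm, then all of them do:*

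1. *deciding whether a system Ax = b, x ≥ 0 is feasible;*
2. *computing $V_{\rm rel}$ for three-valued noiseless bandits;*
3. *computing LP-indexes for these bandits;*
4. *evaluating the decision rules of some LP-compatible policy for these bandits.*

The proof is in Appendix A.6.

### 5.2 Dependence on the budget

Under a Gittins policy, the number of arms of a given state that are activated at time 0 is nondecreasing in α. Asymptotically optimal policies can be forced to violate this exponentially often.

**Theorem 5.** *For every n ≥ 1 there are a three-valued noiseless bandit with d, T = O(n), a type ⋆ of positive mass, and rational fractions $\alpha_0<\alpha_1<\dots<\alpha_{2^n}$ with the following property. At each $\alpha_j$ the optimal multipliers are unique, and $I_\star(0)$ is positive for even j and negative for odd j.*

*Hence, at time 0 and in expectation, every asymptotically optimal policy activates all but o(N) arms of type ⋆ when j is even, and o(N) of them when j is odd.*

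*Sketch of proof.* The complete argument is in Appendix A.7. We apply Theorem 3 to a polytope that encodes n iterations of the tent map. Changing α adds a linear term to the dual function. This term moves the minimizer through $2^n+1$ vertices whose last coordinate alternates between 0 and 1. The index of type ⋆ reads this coordinate. □

## 6 Conclusion and future work

For rested bandits, the exponential rate of [6] has no computable characterization that covers all horizons at once. Moreover, an operation count like that of the Gittins index exists for the LP-index only if it exists for all of linear programming.

We leave three questions open. Does Corollary 4 hold with two values per arm? Is there a strongly polynomial algorithm for instances that are promised to be regular? What is the smallest number of states for which Corollary 2 holds?

## A Proof of the main theorems

### A.1 Notations

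Positive and negative parts of vectors are taken coordinatewise. Symbols introduced in A.3 are local to that proof.

For noiseless bandits we count time backwards. *Stage* k ∈ {1, …, T} is epoch T−k, and its *price* is $p_k=-\gamma_{T-k}$. We write

$$p_k=k+\delta_k,\qquad D_k=\delta_1+\dots+\delta_k,\qquad D_0=0.$$

An arm of type j that is first activated at stage k, and used optimally afterwards, has net gain

$$G_j(k)=\mathbb EX_j-p_k+\sum_{u=1}^{k-1}\mathbb E(X_j-p_u)^+.$$

The *surplus* of the type is $v_j(0)=\max(0,\max_kG_j(k))$. The dual function is

$$F(\delta)=\alpha\sum_kp_k+\sum_jm_jv_j(0).\tag{5}$$

### A.2 Two technical lemmas

#### A.2.1 The cost of disobeying the indexes

**Lemma 6.** *For every γ and every feasible* **y** *of (1),*

$$F-\sum_{t,s}R_sy_{s,1}(t)=\sum_{t,s}\big(I_s(t)^+y_{s,0}(t)+I_s(t)^-y_{s,1}(t)\big).\tag{6}$$

*Thus* **y** *and γ are both optimal if and only if the right side vanishes. For a regular problem, both are unique.*

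*Proof.* Let $m_s(t)=y_{s,0}(t)+y_{s,1}(t)$, extended to t = T by the flow equation. By (2),

$$\sum_s m_s(t)v_s(t)-\sum_sm_s(t+1)v_s(t+1)=\sum_sm_s(t)I_s(t)^+-\sum_sy_{s,1}(t)\big(I_s(t)-R_s-\gamma_t\big).$$

Summing over t gives (6), and the optimality criterion follows by duality.

Let (**y**, γ) witness regularity. Under any optimal multipliers, the state that **y** splits at time t must have a null index. By (2), this determines the multipliers backwards in time. Any optimal solution of (1) must obey the signs of the indexes and give the remaining budget to the unique null state. This determines it forwards in time. □

The expected state-action fractions of any N-arm policy are feasible for (1). For optimal γ, the right side of (6) is therefore the gap between $V_{\rm rel}$ and the value of that policy. In particular, an asymptotically optimal policy disobeys the sign of a nonzero index on only o(N) arms in expectation. The statements about first decisions in Theorems 1 and 5 will follow from this remark.

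#### A.2.2 Dual functions of noiseless bandits

Let T ≥ 4 and ρ = 1/(16T). An affine form

$$e(\delta)=\delta_k+qD_{k-1}+wD_a-c$$

is *admissible* if 1 ≤ k ≤ T, 1/(2T) ≤ q ≤ 3/8, 0 ≤ w ≤ 1/2, c ≤ q/2, and either w = 0 or 1 ≤ a ≤ k−2.

**Lemma 7.**

1. *For each admissible form e there is a type with at most three values such that, for $\|\delta\|_\infty\le\rho$, its gain G has its unique maximum at stage k, and $G(k)=-e(\delta)$.*
2. *Let α ∈ (0,1) and let $\mathcal E$ be a nonempty finite family of admissible forms. In $O(T+|\mathcal E|)$ operations one can construct numbers $F_0$ and η > 0 and a three-valued noiseless bandit with $T+|\mathcal E|+2$ types, such that*
$$F(\delta)=F_0+\eta\sum_{e\in\mathcal E}|e(\delta)|\qquad\text{for }\|\delta\|_\infty\le\rho.$$

*Proof.* (1) Let X equal k − 1/2 + 1/q with probability q, and a + 1/2 with probability w. With the remaining probability let it equal

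$$x_{\rm low}=\frac{2c-qk^2-w(a+1)^2}{2(1-q-w)}\le0.$$

The function $\varphi(u)=\mathbb E(X-u)^+$ is nonincreasing, with φ(k−1) = 1 + q/2 and φ(k) = 1 − q/2. The increment

$$G(u+1)-G(u)=\mathbb E(X-p_u)^+-(p_{u+1}-p_u)$$

differs from φ(u) − 1 by at most 3ρ < q/2. It is thus positive for u < k and negative for u ≥ k, so k is the unique maximizer.

At δ = 0 we have

$$G(k)=(1-q-w)x_{\rm low}+\sum_{u=0}^{k-1}(\varphi(u)-1)=(1-q-w)x_{\rm low}+\frac{qk^2+w(a+1)^2}2=c.$$

For $\|\delta\|_\infty\le\rho$, the high value exceeds $p_u$ for all u < k. The middle value exceeds $p_u$ exactly when u ≤ a, and the low value never does. Therefore $G(k)=c-\delta_k-qD_{k-1}-wD_a=-e(\delta)$.

(2) Put $L_k=\delta_k+D_{k-1}/(2T)$. The form $L_k-1/(4T)$ is admissible, and we call its type the k-th *filler*. Since $|L_k|\le3\rho/2<1/(4T)$, its surplus is $1/(4T)-L_k$.

The $L_k$ are a basis of the linear forms in δ, and

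$$D_a=\sum_{k\le a}\Big(1-\frac1{2T}\Big)^{a-k}L_k.$$

In this basis the coefficients of $D_T$ lie in [1/2, 1]. The linear part of an admissible form is $\bar e=D_k-(1-q)D_{k-1}+wD_a$, and its coefficients have absolute value at most 2.

Set β = α(1−α)/(2T) and $\eta=\beta/(8|\mathcal E|)$. Define $\mu_k$ by

$$\sum_k\mu_kL_k=\beta D_T-\eta\sum_{e\in\mathcal E}\bar e.\tag{7}$$

Then $\mu_k\in[\beta/4,5\beta/4]$. These numbers are obtained by collecting the coefficients of the $D_k$ and running one backward recursion.

Assign the following masses:

- 2η to the type of each $e\in\mathcal E$;
- $\mu_k$ to the k-th filler;
- α − β to a type of constant value T+1.

Their sum is less than α + 2βT < 1. Give the remaining positive mass to a type of constant value 0, whose surplus is 0.

The type of e has surplus (|e| − e)/2. The type of value T+1 has surplus $T(T+1)/2-D_T$. Up to an explicit constant, (5) therefore equals

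$$\beta D_T+\eta\sum_e(|e|-\bar e)-\sum_k\mu_kL_k.$$

By (7), this is $\eta\sum_e|e|$. □

### A.3 Proof of Theorem 1

**Step 1: a network with two layers.** Suppose the machine has ℓ stacks. Encode a stack $b_1b_2\dots$ by $a=\sum_i(2b_i+1)4^{-i}$. Then a ∈ [1/3, 1/2] if the top bit is 0, and a ∈ [5/6, 1] if it is 1. Popping a bit b maps a to 4a − (2b+1). Pushing b maps a to (a + 2b + 1)/4.

A configuration with control state q is the vector $x=(x_0,q,a_1,\dots,a_\ell)$ with $x_0=1$. Its ℓ+2 coordinates lie in (0, H]. Its *branch* is the tuple formed by its control state and its top bits. For each branch β there is a rational matrix $\Phi_\beta$ that maps every configuration of that branch to its successor.

A *test* is one of the linear forms

$$\pm\big(q-(i+\tfrac12)x_0\big)\quad(0\le i\le H),\qquad\pm\big(a_j-\tfrac23x_0\big)\quad(1\le j\le\ell).$$

On every configuration, every test has absolute value between 1/6 and H. For a branch $\beta=(i,b_1,\dots,b_\ell)$, let $\mathcal T_\beta$ consist of the tests

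$$q-(i+\tfrac12)x_0,\qquad(i-\tfrac12)x_0-q,\qquad(1-2b_j)(a_j-\tfrac23x_0)\quad(1\le j\le\ell).$$

A configuration has branch β if and only if all tests in $\mathcal T_\beta$ are negative. Let h be the test $(H-\frac12)x_0-q$. It is negative exactly when the machine has halted.

The first layer $S_1$ consists of the tests and the ℓ+2 coordinate forms. The second layer $S_2$ consists of the pairs (β, i), where β is a branch and i is a coordinate. Choose an integer M larger than $6|(\Phi_\beta x)_i|$ for all β, all i and all configurations x. Define a matrix W on $S_1\cup S_2$ by

$$(W\zeta)_u=u\Big(\sum_\beta\zeta_{\beta,\cdot}\Big)\quad(u\in S_1),$$

$$(W\zeta)_{\beta,i}=\sum_j(\Phi_\beta)_{ij}\,\zeta_{x_j}-M\sum_{\tau\in\mathcal T_\beta}\zeta_\tau.$$

Here $\zeta_{x_j}$ is the entry of ζ at the j-th coordinate form. Each layer receives input only from the other layer.

Let $x^n$ be the configuration after n steps on input w. Set $\zeta^1_u=u(x^0)$ on $S_1$ and $\zeta^1=0$ on $S_2$, and let $\zeta^{k+1}=W(\zeta^k)^+$. By induction on n:

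- $\zeta^{2n+1}_u=u(x^n)$ for $u\in S_1$, and $\zeta^{2n+1}$ vanishes on $S_2$.
- $\zeta^{2n+2}_{\beta,i}=x^{n+1}_i>0$ if β is the branch of $x^n$. For any other β, some test in $\mathcal T_\beta$ is at least 1/6, so $\zeta^{2n+2}_{\beta,i}<0$. The vector $\zeta^{2n+2}$ vanishes on $S_1$.

We say that $S_1$ *works* at odd k and $S_2$ works at even k, while the other layer *rests*. No entry of $\zeta^k$ on the working layer is zero.

**Step 2: the arm.** The states are the elements of $S_1\cup S_2$, two clocks $c_1,c_2$, and a reservoir 0. Let d be their number and put ε = 1/(8d).

Multiply W by a positive rational so that the absolute values in each row sum to at most 1/4. Multiply $\zeta^1$ by ε/(4H). By homogeneity, this multiplies each $\zeta^k$ by a positive number and preserves all signs. We keep the same notation, and now $\|\zeta^k\|_\infty\le\varepsilon/4$ for all k.

Extend W to a matrix B on all states. For {i, i′} = {1, 2}, set

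$$B_{c_i,c_{i'}}=1,\qquad B_{s,c_i}=\tfrac23,\qquad B_{s,c_{i'}}=-\tfrac13\qquad(s\in S_i).$$

All other new entries are zero, including row 0. Define

$$P_{sj}=\varepsilon(2+B_{sj})\in[\varepsilon,3\varepsilon]\quad(j\ne0),\qquad P_{s0}=1-\sum_{j\ne0}P_{sj}\ge\tfrac58.$$

Let $z^1$ equal $\zeta^1$ on $S_1$, 1 on $S_2$, 2 at $c_1$, 1 at $c_2$, and 0 at the reservoir. Set $\mathbf R(w)=z^1/2$. Its entries are fixed affine functions of the code of the first stack, which gives the claims on size and computability.

Finally, put $\nu=|S_1|+(\ell+2)+2<d$ and

$$m_h=\tfrac12-\nu\varepsilon\in(\tfrac38,\tfrac12),\qquad m_0=1-m_h.$$

All other initial masses are zero. Neither **P** nor **m** depends on w.

**Step 3: the indexes.** Choose $\gamma_{T-1},\dots,\gamma_0$ successively so that $I_0(t)=0$ in (2). Step 4 will show that these multipliers are optimal. We have $I(T-1)=\mathbf R(w)$, so (4) gives

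$$I(T-k)=\tfrac12\varepsilon^{k-1}z^k,\qquad z^{k+1}=B(z^k)^+-\varepsilon^{-1}(z^k)^-.\tag{8}$$

We claim that, for all k ≥ 1:

- $z^k=\zeta^k$ on the working layer;
- $z^k\in[1/4,2]$ on the resting layer;
- the clock of the working layer equals 2, and the other clock equals 1.

This holds for k = 1. Assume it holds for k. By (8), the two clocks exchange their values.

Let s rest at k. Its input from the clocks is (2/3)·1 − (1/3)·2 = 0, and $(z^k_s)^-=0$. Hence $z^{k+1}_s=(W(\zeta^k)^+)_s=\zeta^{k+1}_s$.

Let s work at k. Its input from the clocks is (2/3)·2 − (1/3)·1 = 1. Its input from the resting layer has absolute value at most 1/2, and $\varepsilon^{-1}(z^k_s)^-\le1/4$. Hence $z^{k+1}_s\in[1/4,3/2]$. This proves the claim.

The claim has four consequences.

- (a) The reservoir is the only state with a null index.
- (b) No state has a negative index at two consecutive epochs.
- (c) When T − t is even, exactly ν states have a positive index: all of $S_1$, both clocks, and ℓ+2 states of $S_2$.
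- (d) $I_h(0)<0$ in case 1 of the theorem, and $I_h(0)>0$ in case 2.

**Step 4: the primal solution.** At each epoch, activate all the mass with positive index and none with negative index, and complete the budget from the reservoir. Let $m^+(t)$ and $m^-(t)$ be the total masses with positive and negative index. Then

$$y_{0,1}(t)=\tfrac12-m^+(t),\qquad y_{0,0}(t)=\tfrac12-m^-(t).$$

The rule is feasible if both masses are at most 1/2. It splits the reservoir if both are less than 1/2. We check this by induction on t, using that each state j ≠ 0 receives a mass of at most 3ε/2 per epoch.

- At t = 0, the mass outside the reservoir is $m_h<1/2$.
- At t = 1 in case 2, the initial mass of h has been activated. The mass outside the reservoir is at most 3εd/2 < 1/2.
- At t = 1 in case 1, only reservoir mass has been activated, so each state j ≠ 0 has received exactly ε. Here T ≥ 3, because the machine does not start in state H. By (c), $m^+(1)=m_h+\nu\varepsilon=1/2$. Also $m^-(1)\le d\varepsilon<1/2$.
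- At t ≥ 2, fact (b) shows that all the mass in a state j ≠ 0 arrived during the last two epochs. The mass outside the reservoir is at most 3εd = 3/8.

Thus **y** is feasible and the right side of (6) vanishes, so **y** and γ are optimal.

In case 2 the reservoir is split at every epoch. By (a) the problem is regular. Lemma 6 shows that its multipliers are unique, and [6, Theorem 1] gives the exponential bound.

In case 1 the null state is not split at time 1. A regular problem has only one optimal pair, so this problem is not regular. Since $y_{h,0}(0)>0$, Lemma 6 gives $I_h(0)\le0$ for all optimal multipliers.

In both cases, the statement about first decisions follows from (d) and the remark after Lemma 6.

**Step 5: the lower bound in case 1.** Let ι > 0 be the smallest absolute value of a nonzero index at times 0 and 1. Consider any policy, and condition on the number Ny of arms in state h that it activates at time 0. It also activates N/2 − Ny reservoir arms. Each of these moves with probability 2νε to a state whose index at time 1 is positive.

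Add Ny fictitious independent trials, and let $K\sim\mathrm{Bin}(N/2,2\nu\varepsilon)$ be the total number of successes. At time 1, at least $N(m_h-y)+K-Ny$ arms have a positive index. Put ξ = K/N − νε. Since only N/2 arms can be activated, a fraction at least $(\xi-2y)^+$ of all arms is passive with a positive index.

By (6), the gap of the policy is at least

$$\iota\,\mathbb E\big[y+(\xi-2y)^+\big]\ge\frac\iota2\,\mathbb E\,\xi^+.$$

The variable ξ is centered and 0 < 2νε < 1/4. The central limit theorem gives $\mathbb E\xi^+=\Omega(1/\sqrt N)$. The matching upper bound is [6, Theorem 2]. □

### A.4 Proof of Corollary 2

By the time hierarchy theorem for multitape machines [8], some language is decidable in time O(2ⁿ) but not in time O(2ⁿ/n²). Consider this language, a P-complete language, an EXPTIME-complete language and the halting problem.

Take one stack machine that uses the first two bits of its input to select one of these four languages, and then halts exactly on its members. For the first three languages, it does so within their respective time bounds. Apply Theorem 1 to this machine.

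Each of the three properties fails at horizon 2k+1 exactly when the machine halts within k steps, and each holds at all even horizons. A property therefore holds for every T if and only if the machine does not halt. This proves item 1.

Taking k to be the time bound of the selected language gives the hardness claims of item 2, since P and EXPTIME are closed under complement. By the uniqueness in Lemma 6, regularity can be decided by computing any optimal pair and inspecting it. This takes time polynomial in T and b, which gives completeness.

For the first language we have T = O(2ⁿ) and b = O(n). An algorithm as in item 3, where we may assume c < 1, would decide it in time $2^{(1-c)n}n^{O(1)}=O(2^n/n^2)$. This is a contradiction. □

### A.5 Proof of Theorem 3

**Step 1: equations with three variables.** Scale each equation of Ax = b so that the absolute values of its coefficients sum to at most 1/2. For each nonzero coefficient, introduce a variable equal to 1/2 plus the partial sum of the row up to that coefficient. The new variables are affine functions of x and lie in [0,1].

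We obtain a system of size O(L) in the unit cube, whose solution set projects bijectively onto Q. Write n′ for its number of variables, and again x for their vector. Each equation has at most three variables, and if it has three, their coefficients do not all have the same sign.

Multiply all equations by a common positive factor, so that the absolute values of all their coefficients and constants sum to at most 1/2. List their residuals, together with the forms $x_j/2$ and $(x_j-1)/2$ for each j. After a change of sign where needed, every form in the list can be written

$$r_i(x)=w_1x_{a_1}-2w_2x_{a_2}+w_3x_{a_3}-b_i',\qquad w_1,w_2,w_3\in[0,\tfrac12],\quad|b'_i|\le\tfrac12,$$

where the weights and the subscripts $a_l$ depend on i. Let r be the length of the list, and put $\Psi(x)=\sum_{i=1}^r|r_i(x)|$.

The two forms attached to $x_j$ contribute $1/2+\operatorname{dist}(x_j,[0,1])$ to Ψ. The rest of Ψ is 1/2-Lipschitz in $x_j$. Hence Ψ attains its minimum, and all its minimizers lie in the unit cube. Moreover, min Ψ ≥ n′/2, with equality if and only if Q is nonempty. In that case the minimizers are exactly the solutions of the system.

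**Step 2: three types per form.** Let T = n′ + 2r ≥ 4 and σ = ρ/16. For the i-th form, put k = n′ + 2i and define

$$
\begin{aligned}
e_1&=\delta_k+\tfrac18D_{k-1}+w_1D_{a_1}-\sigma b'_i,\\
e_2&=\delta_k+\tfrac28D_{k-1}+w_2D_{a_2},\\
e_3&=\delta_k+\tfrac38D_{k-1}+w_3D_{a_3}.
\end{aligned}
$$

These forms are admissible. Apply Lemma 7 to the family $\mathcal E$ of all 3r of them. The resulting bandit has d, T = O(L) and is built in O(L) operations.

Use $D_1,\dots,D_T$ as coordinates, and write $x_a=D_a/\sigma$ for a ≤ n′. The coordinates $D_{k-1}$ and $D_k$ occur only in the i-th triple. We have $e_1-2e_2+e_3=\sigma r_i(x)$, so

$$|e_1|+|e_2|+|e_3|\ge\tfrac\sigma2|r_i(x)|,$$

with equality if and only if $e_1=e_3=0$. For given x, these two equations have the unique solution

$$D_{k-1}=4\sigma(w_1x_{a_1}-w_3x_{a_3}-b'_i),\qquad D_k=\tfrac58D_{k-1}-\sigma w_3x_{a_3}.\tag{9}$$

Thus $\sum_e|e|$ has minimum (σ/2) min Ψ, and δ ↦ x maps its minimizers bijectively onto those of Ψ.

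**Step 3: from local to global.** At any such minimizer, x lies in the unit cube. Then (9) gives $|D_u|\le6\sigma$ for all u, so $\|\delta\|_\infty\le12\sigma<\rho$. By Lemma 7 these points are local minimizers of F, and by convexity they are global minimizers. Lemma 7 also shows that F has no other minimizer with $\|\delta\|_\infty\le\rho$.

If F had a minimizer outside this box, a segment of minimizers would cross the boundary of the box, which we have just excluded. Therefore

$$V_{\rm rel}=F_0+\frac{\eta\sigma}2\min\Psi.$$

The theorem follows with $V_0=F_0+\eta\sigma n'/4$ and the affine map $\gamma\mapsto(D_1,\dots,D_n)/\sigma$, where the original variables are numbered first. □

### A.6 Proof of Corollary 4

We first recall how a feasibility test finds a point of a nonempty set {z ≥ 0 : Cz = g}. For each coordinate in turn, add the equation $z_j=0$ if the set stays nonempty. At the end, every remaining coordinate is positive on the whole set. The equations then have a unique solution, since a line of solutions would meet the boundary of the orthant in a remaining coordinate. Gaussian elimination finds this solution.

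**Task 1 gives the others.** Apply this procedure to the system formed by (1), its dual and the equality of their objectives. It yields optimal **y** and γ. From these we obtain $V_{\rm rel}$, the indexes and the LP-filling rules of [6].

**Tasks 3 and 4 each give task 2.** An absorbing state s has $I_s(t)=R_s+\gamma_t$. The indexes therefore determine γ, and evaluating F gives $V_{\rm rel}$. Given an LP-compatible policy, T evaluations of its rules produce an optimal solution of (1).

**Task 2 gives task 1.** By Theorem 3, task 2 decides the feasibility of linear equations in a unit cube. With the procedure above, we can therefore find a point of

$$\Big\{(x,\tau)\ge0:\ Ax=\tau b,\ \ \tau+\sum_jx_j=1\Big\}$$

or learn that there is none.

- If there is none, the system Ax = b, x ≥ 0 is infeasible.
- If we find one with τ > 0, the system is feasible.
- Otherwise we have a nonzero x ≥ 0 with Ax = 0. Adding large multiples of x shows that the sign constraints on its support can be dropped without affecting feasibility. We remove these free variables by Gaussian elimination and repeat.

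Each repetition reduces the number of variables, so the total number of operations is polynomial. □

### A.7 Proof of Theorem 5

**Step 1: a parametric program.** Let g(z) = min(2z, 2−2z), and let

$$Q=\{(z_0,\dots,z_n)\in[0,1]^{n+1}:\ z_i\le g(z_{i-1})\text{ for }1\le i\le n\}.$$

For j = 0, …, 2ⁿ, put $\theta_j=j2^{1-n}-1$ and consider the objective

$$f_j(z)=\theta_jz_0-\sum_{i=1}^n4^{-i}z_i.$$

Write $s_i=g(z_{i-1})-z_i\ge0$, and let $g^i$ be the i-th iterate of g. Since g is 2-Lipschitz,

$$z_i-g^i(z_0)\le-s_i+\sum_{l<i}2^{i-l}s_l.$$

It follows that

$$\sum_{i=1}^n4^{-i}\big(z_i-g^i(z_0)\big)\le-\sum_{l=1}^n4^{-l}2^{l-n}s_l.$$

Thus every minimizer of $f_j$ on Q satisfies $z_i=g^i(z_0)$ for all i.

The function $z-\sum_{i=1}^n4^{-i}g^i(z)$ is the piecewise linear interpolant of z² at the multiples of $2^{-n}$ in [0,1] [19, proof of Proposition 2]. Hence $f_j$ has a unique minimizer on Q, at

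$$z_0=\frac{1-\theta_j}2=1-j2^{-n}.$$

There, $z_n=0$ for even j and $z_n=1$ for odd j.

**Step 2: the bandit.** With slack variables in [0,1], the constraints of Q become $z_i+2u_i=2z_{i-1}$ and $z_i+2u_i'=2-2z_{i-1}$. Apply the construction of A.5 with α = 1/2, listing the form $z_0/2$ last, with $w_1=1/2$ and $w_2=w_3=0$. Let Λ be the set of minimizers of F, which we identify with Q. By (9), on Λ,

$$D_T=\tfrac54\sigma z_0,\qquad\delta_T+\tfrac38D_{T-1}=0.\tag{10}$$

We use the following consequence of polyhedrality. There is κ > 0 such that F ≥ min F + κ dist(·, Λ). Therefore, for any Lipschitz function ψ and all small λ > 0, the minimizers of F + λψ are exactly the minimizers of ψ on Λ.

The fillers and the type of value 0 have positive masses, and the $L_k$ form a basis. By moving masses of order λ among these types, we can add $-\lambda\sum_i4^{-i}z_i$ to F on Λ, up to a constant. This change does not depend on j. Next take

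$$\alpha_j=\frac12+\frac{4\lambda}{5\sigma}\theta_j.$$

By (5) and (10), replacing 1/2 with $\alpha_j$ adds $\lambda\theta_jz_0$ on Λ, again up to a constant.

Both changes are λ times a fixed globally Lipschitz function. For a small rational λ > 0, the dual function at each $\alpha_j$ therefore has a unique minimizer, namely the minimizer of $f_j$ on Λ. The $\alpha_j$ are increasing and lie in (0,1).

**Step 3: the type ⋆.** Let a be the coordinate that represents $z_n$. Let ⋆ be the type given by Lemma 7 for the admissible form

$$e_\star=\delta_T+\tfrac38D_{T-1}+\tfrac12D_a-\tfrac\sigma4.$$

Give it a small positive rational mass, taken from the type of value 0. By the same polyhedral argument, a small enough mass leaves each of the $2^n+1$ unique minimizers unchanged.

By Lemma 7 and (10), stage T is the unique maximizer of $G_\star$ on Λ, and

$$G_\star(T)=\tfrac\sigma2\big(\tfrac12-z_n\big).$$

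The index of this type at time 0 is

$$I_\star(0)=G_\star(T)-\max\big(0,\max_{k<T}G_\star(k)\big).$$

It is positive when $z_n=0$ and negative when $z_n=1$, that is, for even and odd j respectively. The statement about policies follows from the remark after Lemma 6. □
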